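\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Sharp Delay-Energy Lower Bounds on Two-Way Relay Network Coding
beyond Poisson Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-way relay saves energy by holding a packet until it can be coded with
one from the opposite direction. For Poisson sources of equal rate, Zeng and
Chen found the least mean delay of their policies at normalized energy
$1+\delta$. They stated that the same curve holds for renewal sources. We
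determine the loss-free trade-off over all causal schedules, and find that
it depends on the law of the gaps between packets.

For any stationary traffic without simultaneous arrivals and any buffer
size, we characterize the curve, apart from its left endpoint, by a stopping
recursion for a single packet. We then evaluate it as $\delta\to0$, for
sources of equal rate and a sufficiently large buffer. For independent
non-lattice renewal sources with finite third moments, and for
Markov-modulated Poisson sources, the least delay is
$\sigma^2/(4\Lambda^2\delta)+o(1)$. Here $\Lambda$ is the total rate and
$\sigma^2$ is the variance rate of the difference of the two flows. The error
thus vanishes while the delay diverges. For independent renewal sources whose
gaps have a power tail of index $\alpha\in(1,2)$, the least delay with an
unlimited buffer grows as $\delta^{-1/(\alpha-1)}$, and we give the constant
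explicitly.
\end{abstract}

\section{Introduction}

Network coding \cite{Ahlswede} lets a relay serve two opposite flows with one
broadcast, which can halve its transmission energy \cite{Wu}. The saving is
available only while the relay holds packets from both sides. With random
arrivals, energy is therefore saved at the price of delay.

This trade-off was studied in discrete time in \cite{Chen}, and for a
first-come-first-serve relay in \cite{He}. Zeng and Chen \cite{Zeng}
optimized a family of continuous-time policies, called Enhanced Network
Coding (ENC), for two Poisson sources of rate $\lambda=\Lambda/2$ and a
buffer of $K$ packets. At normalized energy $\bar E=1+\delta$, their main
result \cite[Theorem 9]{Zeng} can be written as
\begin{equation}
d_P(\delta)=\max_{1\le m\le K}\frac{m(1-m\delta)}{\Lambda},
\qquad \frac1{2K+1}\le\delta\le1.
\label{eq:poisson}
\end{equation}
They also state that it extends to renewal sources, with $\lambda$ read as
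the long-term renewal rate.

Other work on this relay concerns the design and structure of policies.
Lyapunov methods give cost-delay trade-offs in \cite{Ciftcioglu}. In
\cite{Hsu}, queue-length thresholds are proved optimal for independent
arrivals in slotted time, and policies with several thresholds are found for
Markov-modulated arrivals. A sufficient condition for a threshold policy to
be optimal is given in \cite{Mohapatra}. An online algorithm for adversarial
traffic, with a guarantee on its total cost, appears in \cite{HsuAdv}. The
related problem of keeping a process near zero by costly pushes is treated
for Brownian motion in \cite{Karatzas} and for L\'evy processes in
\cite{Mordecki}. The Brownian problem suggests the leading term of
\eqref{eq:third} below, but gives no additive error bound for the relay.

To our knowledge, the optimal curve for renewal traffic has not been
determined. In this paper we replace \eqref{eq:poisson} by three results,
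each valid against all causal schedules.
\begin{enumerate}
\item Theorem~\ref{thm:exact} characterizes the curve for any stationary
traffic without simultaneous arrivals, with any rates and any buffer. It
recovers \eqref{eq:poisson}. For one renewal stream split by fair coin
tosses, it also decides exactly when \eqref{eq:poisson} is correct.
\item Theorem~\ref{thm:third} treats sources of equal rate that are either
independent non-lattice renewal processes with finite third moments or
Markov-modulated Poisson processes. With a buffer of order $1/\delta$, it
gives the least delay up to an additive error that tends to zero with
$\delta$. For renewal sources whose gaps have squared coefficients of
variation $v_A,v_B$, that delay is $(v_A+v_B)/(8\Lambda\delta)+o(1)$. The
extension stated in \cite{Zeng} thus fails whenever $v_A+v_B\ne2$.
\item Theorem~\ref{thm:stable} gives the exact leading term, for an unlimited
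buffer, when the traffic obeys a conditional stable limit theorem. This
covers independent renewal sources of equal rate with finite variances or
with power tails of index $\alpha\in(1,2)$. In the latter case the exponent
of the trade-off changes.
\end{enumerate}

Several of our tools have precedents. Sorting points by the level of a walk
is standard in matching on the line \cite{Aggarwal,Holroyd}.
Theorem~\ref{thm:exact} is a long-run, point-process counterpart of the known
links between singular control, stopping games and switching
\cite{KaratzasWang,Guo}. Martingales built from residual times are used in
\cite{Daley}, and conditional limit theorems are studied in \cite{Dedecker}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} reduces
the class of schedules and derives an identity between delay and energy.
Section~\ref{sec:optimal} proves the three theorems, and
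Section~\ref{sec:numerical} evaluates them on examples.

\section{System Model}
\label{sec:model}

Nodes A and B send packets to each other through a relay. The two arrival
processes are defined on the whole time axis and are jointly stationary.
Their total rate is $\Lambda\in(0,\infty)$, and no two packets arrive at the
same instant. The relay starts empty at time $0$. Later packets arrive at
times $t_1<t_2<\cdots$. Put $\epsilon_i=1$ if packet $i$ comes from A and
$\epsilon_i=-1$ otherwise. Let $N_A(t)$ and $N_B(t)$ count the arrivals in
$(0,t]$, and let
\[
N=N_A+N_B,\qquad R=N_A-N_B.
\]

A transmission takes no time and costs one unit of energy. It carries either
one uncoded packet or the XOR of two packets from different sources. The relay
can store $K\in\{1,2,\dots,\infty\}$ packets of each source, and it may not
drop any. Let $\cG_t$ be the completed, right-continuous filtration generated
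by all arrivals up to time $t$ and an independent random seed. A
\emph{schedule} is any transmission rule adapted to $\cG_t$. It may use
timers, randomization and the whole past.

Let $Q(t)$ be the number of stored packets, and $M(t)$ the number of uncoded
transmissions up to time $t$. The average delay and the \emph{uncoded
fraction} of a schedule are
\[
D=\limsup_{t\to\infty}\frac{\E\int_0^tQ(s)\,ds}{\Lambda t},\qquad
u=\limsup_{t\to\infty}\frac{\E M(t)}{\Lambda t}.
\]
Average the inequality $Q(t)\le Q(s)+N(t)-N(s)$ over $s\in[t-\sqrt t,t]$.
This shows that
\begin{equation}
D<\infty\quad\Longrightarrow\quad \E Q(t)=o(t).
\label{eq:small}
\end{equation}
The relay makes $(N+M-Q)/2$ transmissions. Its energy rate divided by
$\Lambda/2$, which is the normalization of \cite{Zeng}, is therefore
$\bar E=1+u$ whenever $D<\infty$.

To \emph{flush} the relay is to send all stored packets uncoded. A packet is
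\emph{held} if it is not coded on arrival with an earlier packet. A held
packet may leave after zero time.

\section{Delay-energy Trade-off Analysis}
\label{sec:analysis}

We first show that each packet needs to wait for only one particular later
packet. We then prepare the traffic models, and relate delay to energy.

\subsection{Why a Stack?}

The \emph{level} of packet $i$ is the half-integer
$\ell_i=R(t_i)-\epsilon_i/2$, which $R$ crosses at time $t_i$. The packets of
one level alternate in source. The \emph{partner} $i'$ of $i$ is the next
packet of the same level. If there is none, we put $t_{i'}=\infty$.

\begin{defn}
In a \emph{stack schedule}, a packet that finds packets of the other source
is coded at once with the newest of them, and every uncoded transmission
takes the oldest stored packet. The \emph{threshold-$k$ schedule} is the stack
schedule that sends an uncoded packet exactly when the backlog would reach
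$k+1$.
\end{defn}

A stack schedule stores packets of one source at a time. Let $X$ be the
backlog, counted negatively for B. By induction, the stored packets occupy
the levels between $R-X$ and $R$, one each, with the newest next to $R$.
Hence every coded pair consists of a packet and its partner.

\begin{lem}
\label{lem:stack}
Let $U$ be an adapted, right-continuous, integer-valued step process with
$U(0)=0$ and $|R-U|\le K$. There is a stack schedule for which $Q\le|R-U|$
and $M(t)$ is at most the total variation of $U$ on $[0,t]$. In particular,
any schedule can be replaced by a stack schedule without increasing $Q$ or
$M$.
\end{lem}
\begin{IEEEproof}
After each arrival or jump of $U$, send uncoded packets while $X>(R-U)^+$ or
$-X>(R-U)^-$. Then $Q\le|R-U|$. When a packet of A is sent uncoded, its level
is $\ell=R-X+\frac12$ and $X\ge R-U+1$, so $U>\ell$. When a packet of B is
sent uncoded, $U<\ell$ in the same way.

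At a fixed level $\ell$, coded pairs are consecutive packets. So the uncoded
packets alternate in source, starting with A if $\ell>0$ and with B if
$\ell<0$. Each of them therefore requires a new crossing of $\ell$ by $U$.
Summing over $\ell$ bounds $M$.

For the last claim, let $U$ be the number of uncoded packets of A minus that
of B in the given schedule. Then $R-U$ is the difference of its two queue
lengths.
\end{IEEEproof}

\subsection{Queuing Models}

\subsubsection{Stationary Traffic}

Let $s_i$ be the first time after $t_i$ at which $|R-\ell_i|>K$. A finite
stopping time $\theta$ is \emph{admissible} for packet $i$ if
$t_i\le\theta\le\min(s_i,t_{i'})$. The packet leaves at time $\theta$. It is
coded with its partner if $\theta=t_{i'}$, and uncoded otherwise.

Charge $c\ge0$ for an uncoded transmission. We look for $\cG_{t_i}$-measurable
\emph{prices} $F_i\in[-c,c]$ such that
\begin{multline}
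F_i=\essinf_{\theta\ \mathrm{admissible}}
\E\big[\theta-t_i+c\one\{\theta<t_{i'}\}\\
-F_{i'}\one\{\theta=t_{i'}\}\,\big|\,\cG_{t_i}\big].
\label{eq:price}
\end{multline}
In words, a packet pays for its own wait and for leaving uncoded. If it
carries its partner away, it is refunded the partner's price.

\begin{lem}
\label{lem:price}
Equation \eqref{eq:price} has a solution for which, with some constant
$\gamma(c)$,
\begin{equation}
\E\sum_{t_i\le t}F_i=\Lambda\gamma(c)\,t\quad\text{for all }t\ge0.
\label{eq:gamma}
\end{equation}
\end{lem}
\begin{IEEEproof}
The right side of \eqref{eq:price} maps families with values in $[-c,c]$ to
such families, because $\theta=t_i$ is admissible. It is nonincreasing in
$F_{i'}$, and $\epsilon_{i'}=-\epsilon_i$. If we iterate it from
$F_i=\epsilon_ic$, each $\epsilon_iF_i$ therefore decreases to a limit.
Changing $F_{i'}$ changes the right side by at most the conditional mean of
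the absolute change, so the limit is a solution.

The construction commutes with time shifts. By stationarity, the left side of
\eqref{eq:gamma} is additive in $t$. It is bounded in absolute value by
$c\Lambda t$, so it is linear.
\end{IEEEproof}

\subsubsection{Renewal and Markov-Modulated Traffic}

\begin{defn}
\label{def:regular}
The traffic is \emph{regular} if both sources have rate $\lambda=\Lambda/2$
and one of the following holds.
\begin{enumerate}
\item[(a)] They are independent stationary renewal processes. Their gaps
$\tau_A,\tau_B$ have finite third moments, and at least one of the two laws
is non-lattice.
\item[(b)] They are Poisson processes whose intensities
$\lambda_A(J),\lambda_B(J)$ are modulated by a common stationary, irreducible,
finite Markov chain $J$.
\end{enumerate}
\end{defn}

Regular traffic is ergodic; in case (a) it is the product of a mixing process
and an ergodic one. Also, $R(t)/\sqrt t$ is asymptotically normal with
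variance $\sigma^2=\lim\E R(t)^2/t>0$. In case (a),
\[
\sigma^2=\lambda(v_A+v_B),
\]
where $v_A$ and $v_B$ are the variances of $\lambda\tau_A$ and
$\lambda\tau_B$.

\begin{lem}
\label{lem:mart}
For regular traffic there are a filtration containing $\cG_t$ and adapted
right-continuous processes $z,\omega$, jointly stationary and ergodic with
the traffic, such that
\[
Y(t)=R(t)+z(t)\quad\text{and}\quad Y(t)^2-\sigma^2t-\omega(t)
\]
are martingales. The variables
\[
V_j=1+\sup_{t_j\le s<t_{j+1}}\big(z(s)^2+\omega(s)^2\big)
\]
satisfy $\E\sum_{t_j\le1}V_j<\infty$, and for every $t$,
\begin{equation}
\E\Big[(1+N(t))\Big(N(t)^2+\sup_{s\le t}(z^2+|\omega|)\Big)\Big]<\infty.
\label{eq:integrable}
\end{equation}
All of this remains true if a constant is added to $z$.
\end{lem}
\begin{IEEEproof}
In case (a), let $r_A(t),r_B(t)>0$ be the times until the next arrivals, and
add them to the filtration. Take
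\[
z=\lambda(r_B-r_A),\qquad \omega=\lambda(v_Ar_A+v_Br_B).
\]
The process $N_A(t)-\lambda t-\lambda r_A(t)$ is constant between arrivals of
A. At each such arrival it jumps by $1-\lambda\tau_A$, with a fresh gap
$\tau_A$. So it is a martingale, and the same holds for B. It follows that $Y$
and $Y^2-v_AN_A-v_BN_B$ are martingales. Substituting for $N_A$ and $N_B$
gives the second martingale of the lemma.

The stationary residual times have finite second moments, because the gaps
have finite third moments. At an arrival, one residual time is a fresh gap and
the other has its stationary law. This gives the bound on $V_j$. For
\eqref{eq:integrable}, note that $N(t)$ has all moments, that
$\sup_{s\le t}r_A(s)\le t+r_A(t)$, and that
\[
\E[N_A(t)r_A(t)^2]\le\E\tau_A^2\sum_{k\ge1}k\Pr(N_A(t)\ge k)<\infty.
\]
The terms that mix the two sources factor by independence.

In case (b), add $J$ to the filtration and let $\mathcal A$ be its generator.
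The mean rates are equal, so $\mathcal Az=\lambda_B-\lambda_A$ has a solution.
Then $Y=R+z(J)$ is a martingale. Its predictable quadratic variation grows at
a rate $\beta(J)$ whose stationary mean is $\sigma^2$. Take $\omega(J)$ with
$\mathcal A\omega=\beta-\sigma^2$. Both $z$ and $\omega$ are bounded, and $N$
is dominated by a Poisson process.
\end{IEEEproof}

\subsubsection{Heavy-Tailed Traffic}

Let $Z$ be a zero-mean stable L\'evy process of index $\alpha\in(1,2]$, with
\[
\log\E e^{\ii\xi Z_1}=-\kappa|\xi|^\alpha
e^{\ii\pi\alpha(\frac12-\rho)\sgn\xi}.
\]
Here $\kappa>0$ and $\rho=\Pr(Z_1>0)\in[1-1/\alpha,1/\alpha]$. We write
$\hat\rho=1-\rho$.

\begin{defn}
\label{def:attracted}
The traffic is \emph{attracted to $Z$} if, as $t\to\infty$,
\[
W(t):=\E\sup_f\big|\E[f(t^{-1/\alpha}R(t))\mid\cG_0]-\E f(Z_1)\big|\to0,
\]
where $f$ ranges over the $1$-Lipschitz functions.
\end{defn}

\begin{lem}
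\label{lem:attracted}
Two independent stationary renewal sources of rate $\lambda$ are attracted to
$Z$ in each of the following cases.
\begin{enumerate}
\item[(i)] $0<v_A+v_B<\infty$. Then $\alpha=2$, $\rho=\frac12$ and
$\kappa=\lambda(v_A+v_B)/2$.
\item[(ii)] For some $\alpha\in(1,2)$, the quantities
$\lambda x^\alpha\Pr(\lambda\tau_A>x)$ and
$\lambda x^\alpha\Pr(\lambda\tau_B>x)$ have finite limits $k_A$ and $k_B$ as
$x\to\infty$, with $k_A+k_B>0$. Then
\[
\kappa e^{\ii\pi\alpha(\frac12-\rho)}
=\Gamma(1-\alpha)\big(k_Ae^{\ii\pi\alpha/2}+k_Be^{-\ii\pi\alpha/2}\big).
\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $N_A^\circ(t)$ count the arrivals of A in the closed interval of length
$t$ that begins at its first arrival after time $0$. It is independent of
$\cG_0$, and $N_A^\circ(t)\ge N_A(t)$. Put
$w_t=t^{-1/\alpha}(N_A^\circ(t)-\lambda t)$. By the classical limit theorem
for renewal counts \cite[XI.5]{Feller}, $w_t$ has the same limit law as
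$t^{-1/\alpha}\sum_{k\le\lambda t}(1-\lambda\tau_{A,k})$. The limit $w$ is
stable or zero, and has mean zero.

In both cases $\E e^{-x\lambda\tau_A}\le e^{-x+Cx^\alpha}$ for $0\le x\le1$.
Chernoff's bound with $x=t^{-1/\alpha}$ gives $\Pr(w_t>y)\le C'e^{-y/2}$ for
all $y\ge0$ and large $t$. Hence $\E w_t^+\to\E w^+$. Since $\E w_t\ge0$, we
have $\limsup\E w_t^-\le\E w^+=\E w^-$. By Fatou's lemma,
$\E w_t^-\to\E w^-$. So $w_t$ is uniformly integrable for large $t$, and
\[
\E|N_A^\circ(t)-N_A(t)|=t^{1/\alpha}\E w_t=o(t^{1/\alpha}).
\]

The same holds for B. Thus $t^{-1/\alpha}R(t)$ is within $o(1)$ in $L^1$ of
$t^{-1/\alpha}(N_A^\circ(t)-N_B^\circ(t))$. This variable is independent of
$\cG_0$, is uniformly integrable, and converges in law to $Z_1$ with the
stated parameters. These properties give $W(t)\to0$.
\end{IEEEproof}

\subsection{Delay and Energy Consumption}

In this subsection the traffic is regular. Attach to each packet the marks
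\[
\eta_j=\tfrac12+\epsilon_jz(t_j),\qquad
\zeta_j=\epsilon_j\big(\eta_j^2-\omega(t_j)\big).
\]
They do not depend on the schedule.

\begin{lem}
\label{lem:marks}
We have $\E\sum_{t_j\le t}\eta_j=\sigma^2t/2$. The additive constant in $z$
can be chosen so that $\E\sum_{t_j\le t}\zeta_j=0$.
\end{lem}
\begin{IEEEproof}
Expanding the square,
\begin{align*}
R(t)^2&=\sum_{t_j\le t}\big[1+2\epsilon_j(R(t)-R(t_j))\big]\\
&=2\sum_{t_j\le t}\big[\eta_j+\epsilon_j(Y(t)-Y(t_j))\big]-2R(t)z(t).
\end{align*}
The martingale increments have mean zero, and $\E R(t)z(t)=O(\sqrt t)$. So
$2\E\sum\eta_j=\sigma^2t+o(t)$. The left side is linear in $t$, which proves
the first claim.

Adding $x$ to $z$ adds $2x\eta_j+\epsilon_jx^2$ to $\zeta_j$. This adds
$x\sigma^2t$ to $\E\sum\zeta_j$, so a suitable $x$ makes it zero.
\end{IEEEproof}

We keep this choice of $z$. Consider a stack schedule with $D<\infty$, and
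flush it at time $t$. Let $\theta_i\le t$ be the departure time of a held
packet $i$. Let $\cU_t$ be the set of packets sent uncoded, including those
flushed. Put
\[
y_i=\epsilon_i\big(Y(\theta_i)-\ell_i\big),\qquad
\varsigma_j=\sgn\big(\ell_j-(R-X)(t_j-)\big).
\]
Note that $\varsigma_j=\sgn(X(t_j-)+\epsilon_j/2)$. Thus
$\epsilon_j\varsigma_j$ is $1$ if packet $j$ is held, and $-1$ if it is coded
on arrival.

\begin{lem}
\label{lem:identity}
For every fixed $m\ge0$, as $t\to\infty$,
\begin{align}
\sigma^2\,\E\!\int_0^t\!Q={}&m\sigma^2t-m^2\E M(t)
-\E\sum_{t_j\le t}\varsigma_j\zeta_j\notag\\
&+\E\sum_{i\in\cU_t}\big[(y_i-m)^2-\omega(\theta_i)\big]+o(t).
\label{eq:identity}
\end{align}
\end{lem}
\begin{IEEEproof}
By Lemma~\ref{lem:mart}, the process
$(\epsilon_i(Y(s)-\ell_i)-m)^2-\sigma^2s-\omega(s)$ is a martingale for
$s\ge t_i$. Stop it at $\theta_i$ and sum over the held packets with
$t_i\le t$. The bound \eqref{eq:integrable} justifies the summation. We find
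that the left side of \eqref{eq:identity} is the mean of
\[
\sum_{i\text{ held}}\big[(y_i-m)^2-\omega(\theta_i)
-(\eta_i-m)^2+\omega(t_i)\big].
\]
If $i$ is coded with its partner $j$, then $y_i=-\eta_j$ and $\theta_i=t_j$.
Assign the first two terms of such a packet $i$ to $j$. Apart from the sum
over $\cU_t$, every packet $j$ with $t_j\le t$ then contributes exactly
\[
2m\eta_j-\epsilon_j\varsigma_jm^2-\varsigma_j\zeta_j.
\]
Finally, $\sum_j\epsilon_j\varsigma_j=|\cU_t|=M(t)+Q(t)$, where $M$ and $Q$
are taken before the flush. Apply Lemma~\ref{lem:marks} and \eqref{eq:small}.
\end{IEEEproof}

The first two terms of \eqref{eq:identity} have the form of
\eqref{eq:poisson}. The next lemma will control the others. Let $I_t$ be the
set of $j$ such that some packet of $\cU_t$ leaves during $[t_j,t_{j+1})$.

\begin{lem}
\label{lem:error}
There is a bounded function $e(\delta)$, depending only on the traffic, with
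$e(\delta)\to0$ as $\delta\to0$, such that every stack schedule with
$u\le\delta$ satisfies
\begin{align*}
\limsup_{t\to\infty}\frac1t\,\E\sum_{j\in I_t}V_j&\le e(\delta),\\
\limsup_{t\to\infty}\frac1t\,\E\Big|\sum_{t_j\le t}\varsigma_j\zeta_j\Big|
&\le e(\delta).
\end{align*}
\end{lem}
\begin{IEEEproof}
Both quantities are bounded, because $V_j$ and $|\zeta_j|$ have finite mean
rates. For nonnegative numbers $S_k$, any set $I$ of indices and any $A>0$,
\begin{equation}
\sum_{k\in I}S_k\le A|I|+\sum_k(S_k-A)^+.
\label{eq:sparse}
\end{equation}
Since $|I_t|\le M(t)+1$, the first claim follows from \eqref{eq:sparse} by
letting $\delta\to0$ and then $A\to\infty$.

For the second claim, cut time into blocks, each made of $n$ cells of length
$L$. At most $M(t)$ complete blocks in $(0,t]$ contain an uncoded
transmission. By \eqref{eq:sparse}, for fixed $n$ and $L$, their contribution
per unit time tends to zero with $\delta$, uniformly over schedules. On any
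other block $R-X$ is a constant integer. Such a block contributes at most
\[
B=\sup_{k\in\mathbb Z}\Big|\sum_{t_j\text{ in the block}}
\sgn(\ell_j-k)\,\zeta_j\Big|,
\]
which does not depend on the schedule.

Let $\nu$ be the largest number of closed cells of the block on which $R$
takes one and the same value. Then $\nu^2$ is at most the number of ordered
pairs of cells on which the ranges of $R$ meet. These ranges can meet only if
the increment of $R$ between the starts of the two cells is, in absolute
value, at most the number of arrivals in them. By the central limit theorem,
the probability of this tends to zero as the cells move apart. Hence
$\E\nu=o(n)$ for fixed $L$.

On a cell where $R$ avoids $k$, the sign of $\ell_j-k$ is constant. Applying
\eqref{eq:sparse} to the remaining cells, of which there are at most $\nu$,
gives
\[
\E B\le n\,\E\Big|\sum_{t_j\le L}\zeta_j\Big|+o(n).
\]
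The last expectation is $o(L)$, by Lemma~\ref{lem:marks} and the mean ergodic
theorem. Let $\delta\to0$, then $n\to\infty$, and then $L\to\infty$.
\end{IEEEproof}

\section{Optimal Delay-energy Trade-off}
\label{sec:optimal}

We now minimize the delay under the energy constraint $\bar E\le1+\delta$.

\begin{problem}
Find $d(\delta)$, the infimum of $D$ over all schedules with $u\le\delta$.
\end{problem}

Let $\delta_{\min}=\inf\{\delta:d(\delta)<\infty\}$. We treat the three
traffic models in turn.

\subsection{Stationary Scenario}

\begin{thm}
\label{thm:exact}
Consider any traffic as in Section~\ref{sec:model} and any $K$. For each
$c\ge0$, take any solution of \eqref{eq:price} that satisfies
\eqref{eq:gamma}. Then the infimum of $D+cu$ over all schedules is
$\gamma(c)$, and
\begin{equation}
d(\delta)=\sup_{c\ge0}\,[\gamma(c)-c\delta]
\qquad\text{for }\delta>\delta_{\min}.
\label{eq:exact}
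\end{equation}
\end{thm}
\begin{IEEEproof}
Suppose that every held packet $i$ leaves at an admissible time $\theta_i$.
The event that $i$ is held and $t_i\le t$ belongs to $\cG_{t_i}$. So
\eqref{eq:price} gives
\begin{multline}
\E\sum_{i\text{ held},\,t_i\le t}
\big[\theta_i-t_i+c\one\{\theta_i<t_{i'}\}\big]\\
\ge\E\sum_{i\text{ held},\,t_i\le t}
\big[F_i+F_{i'}\one\{\theta_i=t_{i'}\}\big].
\label{eq:verify}
\end{multline}
The sum on the right contains each $F_j$ with $t_j\le t$ exactly once. It has
at most $Q(t)$ further terms.

A stack schedule flushed at time $t$ uses admissible times and has no further
terms. Hence
\begin{equation}
\Lambda\gamma(c)t\le\E\Big[\int_0^tQ+cM(t)+cQ(t)\Big].
\label{eq:lower}
\end{equation}
By Lemma~\ref{lem:stack} and \eqref{eq:small}, every schedule has
$D+cu\ge\gamma(c)$.

For the converse, note that the conditional expectations in \eqref{eq:price}
are closed under pairwise minima. We can therefore choose an admissible
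$\theta_i$ whose value exceeds $F_i$ by at most $2^{-i}$ in mean. Let each
held packet $i$ leave at $\theta_i$. The stored packets of A have distinct
levels in $(R-K,R)$, and those of B have distinct levels in $(R,R+K)$. So the
buffers suffice. Now \eqref{eq:verify} is an equality up to an error of $1$,
and
\[
\E\Big[\int_0^tQ+cM(t)\Big]\le\Lambda\gamma(c)t+c\,\E Q(t)+1.
\]
Since $Q\le N$, this shows that $D<\infty$, and so $\E Q(t)=o(t)$. Flush and
restart this schedule at all multiples of a large $t$. The limits defining $D$
and $u$ then exist, and $D+cu\le\gamma(c)+o(1)$ as $t\to\infty$.

A random choice between two schedules is a schedule, so $d$ is convex. It is
also nonincreasing, and we have shown that
$\inf_\delta[d(\delta)+c\delta]=\gamma(c)$. At each $\delta>\delta_{\min}$ it
has a supporting line of some slope $-c\le0$, which gives \eqref{eq:exact}.
\end{IEEEproof}

When the traffic regenerates at every arrival, we can look for a constant
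price. This identifies exactly when the Poisson curve survives in that model.

\begin{cor}
\label{cor:nbue}
Let the merged traffic be a stationary renewal process with gap $\tau$, and
let the sources be assigned by independent fair coin tosses. Then $d=d_P$ on
$(1/(2K+1),1]$ if and only if
\begin{equation}
\Lambda\,\E\min(\tau,s)\ge\Pr(\tau\le s)\quad\text{for all }s\ge0,
\label{eq:nbue}
\end{equation}
that is, if and only if $\tau$ is new better than used in expectation.
Poisson traffic satisfies \eqref{eq:nbue} with equality.
\end{cor}
\begin{IEEEproof}
Assume \eqref{eq:nbue} and condition on $\cG_{t_i}$. Let $\theta$ be
admissible with finite mean, and let $n$ count the arrivals in
$(t_i,\theta]$. On the event $\theta\ge t_j$, we have
$\min(\theta,t_{j+1})=\min(t_j+S_j,t_{j+1})$ for a $\cG_{t_j}$-measurable
$S_j\in[0,\infty]$ \cite[Appendix A2]{Bremaud}. Summing \eqref{eq:nbue} over
the gaps gives $\Lambda\E(\theta-t_i)\ge\E n$. Equality holds if $\theta$ is
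an arrival time.

Put $x=\epsilon_i(R(\theta)-\ell_i)+\frac12$. Then $x\in\{0,\dots,K+1\}$, and
$x=0$ exactly when the packet is coded. Wald's identities give $\E x=1$ and
$\E x(x-1)=\E n$. If all prices equal a constant $f$, the value of $\theta$ in
\eqref{eq:price} is therefore at least
\begin{multline*}
\E\Big[\frac{x(x-1)}\Lambda+(c+f)\one\{x>0\}\Big]-f\\
\ge\min_{0\le k\le K}\Big[\frac k\Lambda+\frac{c+f}{k+1}\Big]-f.
\end{multline*}
Stopping when $x$ reaches $0$ or $k+1$ attains the $k$th term. So
\eqref{eq:price} is solved by
\[
f=\gamma(c)=\min_{0\le k\le K}\frac{c+k(k+1)/\Lambda}{2k+1}.
\]
By Theorem~\ref{thm:exact}, $d$ interpolates linearly between the points
$\big(\frac1{2k+1},\frac{k(k+1)}{\Lambda(2k+1)}\big)$. This is
\eqref{eq:poisson}.

Now let \eqref{eq:nbue} fail at $s$. Keep each held packet until the next
arrival or for time $s$, whichever is shorter, and code it if possible. It
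waits $\E\min(\tau,s)$ on average, and is coded with probability
$\frac12\Pr(\tau\le s)$. Hence $u<1$ and
\[
D=(1-u)\frac{\E\min(\tau,s)}{\Pr(\tau\le s)}<\frac{1-u}\Lambda.
\]
Mixing with immediate forwarding preserves this inequality and brings $u$
close to $1$. Since $d_P(u)\ge(1-u)/\Lambda$, the two curves differ.
\end{IEEEproof}

\subsection{Finite Third-Moment Scenario}

For two separate renewal sources, the price of a packet can depend on the age
of the other source. Lemma~\ref{lem:identity} lets us find the curve without
computing these prices.

\begin{thm}
\label{thm:third}
Let the traffic be regular in the sense of Definition~\ref{def:regular}, and
let $K\ge\sigma^2/(2\Lambda\delta)+\delta^{-1/2}$. As $\delta\to0$,
\begin{equation}
d(\delta)=\frac{\sigma^2}{4\Lambda^2\delta}+o(1).
\label{eq:third}
\end{equation}
The lower bound holds for every $K$. The upper bound is achieved by a random
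choice between two consecutive threshold schedules.
\end{thm}
\begin{IEEEproof}
Put $m^*=\sigma^2/(2\Lambda\delta)$, so that
\begin{equation}
m\sigma^2-m^2\Lambda\delta
=\frac{\sigma^4}{4\Lambda\delta}-\Lambda\delta(m-m^*)^2.
\label{eq:square}
\end{equation}

We begin with the lower bound. By Lemma~\ref{lem:stack}, it suffices to
consider a stack schedule with $u\le\delta$ and $D<\infty$. The packets of
$\cU_t$ that leave during $[t_j,t_{j+1})$ come from one source and have
distinct levels, and $R$ is constant on this interval. So
$y_i=k_i-\frac12+\epsilon_iz(\theta_i)$ with distinct integers $k_i$. The term
$(y_i-m)^2-\omega(\theta_i)$ is at least $-\sqrt{V_j}$. It can be negative
only if $|k_i-\frac12-m|\le2\sqrt{V_j}$, which holds for at most
$5\sqrt{V_j}$ integers. These packets therefore contribute at least $-5V_j$ to
\eqref{eq:identity}. Taking $m=m^*$ and using Lemma~\ref{lem:error}, we obtain
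\begin{equation}
\sigma^2\Lambda D\ge\frac{\sigma^4}{4\Lambda\delta}-6e(\delta).
\label{eq:thirdlower}
\end{equation}

For the upper bound, we first check that $\E M(t)/(\Lambda t)$ has a limit
$\delta_k$ under the threshold-$k$ schedule. Feed two copies of it with the
same arrivals. The distance between their signed backlogs never grows, and it
drops by one whenever just one copy sends an uncoded packet. Their uncoded
counts thus differ by at most $2k$. So $\E M(t)+2k$ is subadditive, and the
limit exists.

Now choose the threshold at time $0$, at random from two integers
$\{m,m+1\}$. Let $u$ be the resulting limit. Before the flush, uncoded packets
leave only at arrival times, one at a time. If one leaves at $t_j$, then
$|y_i-m|\le\frac32+|z(t_j)|$, and so $(y_i-m)^2-\omega(t_j)\le5V_j$. The flush
involves at most $m+1$ packets and contributes $O(1)$ in mean.
Lemmas~\ref{lem:identity} and~\ref{lem:error} give
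\begin{equation}
\sigma^2\Lambda D\le m\sigma^2-m^2\Lambda u+6e(u).
\label{eq:thirdupper}
\end{equation}

Apply this to the pure threshold $m$. Since $D\ge0$ and $e$ is bounded,
$\delta_m\to0$. Also $\delta_0=1$. For $0<\delta<1$ there is thus an $m$ with
$\delta_{m+1}\le\delta<\delta_m$, and we can mix so that $u=\delta$. Then
\eqref{eq:square} and \eqref{eq:thirdupper} give the upper bound in
\eqref{eq:third}.

Comparing with \eqref{eq:thirdlower} also shows that
$\Lambda\delta(m-m^*)^2\le12e(\delta)$. Hence $m=m^*+o(\delta^{-1/2})$, and
the stated buffer is large enough when $\delta$ is small.
\end{IEEEproof}

In particular, the expansion has no constant term. Skewed gaps, timers and
knowledge of the ages of the sources change the optimal delay only by an
amount that vanishes with $\delta$.

\subsection{Heavy-Tailed Scenario}

When the gaps have infinite variance, $\sigma^2$ is infinite and a different
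law takes over. Let $x_*$ be the median of the
$\mathrm{Beta}(\alpha\hat\rho,\alpha\rho)$ distribution, and put
\[
p_*=x_*^{\alpha\hat\rho}(1-x_*)^{\alpha\rho},\qquad
H=\frac{2\,\Gamma(\alpha-1)}{\alpha\,\Gamma(\alpha\rho)\Gamma(\alpha\hat\rho)}.
\]
We need one computation for the limit process.

\begin{lem}
\label{lem:exit}
There are $a,b>0$ such that the exit time $T$ of $Z$ from $(-a,b)$ satisfies
$\E T=1$ and $\Pr(Z_T\ge b)=\frac12$. Moreover, $g=\E|Z_T|$ satisfies
\begin{equation}
(g/\alpha)^\alpha=\kappa\,\Gamma(1+\alpha)H^\alpha p_*^{\alpha-1}.
\label{eq:g}
\end{equation}
\end{lem}
\begin{IEEEproof}
Put $L=a+b$. Suppose first that $Z$ has jumps of both signs. Rogozin
\cite{Rogozin} proved that $\Pr(Z_T\ge b)$ is the
$\mathrm{Beta}(\alpha\hat\rho,\alpha\rho)$ distribution function at $a/L$, and
that $Z_T$ has the following density at $y>b$:
\[
\frac{\sin\pi\alpha\rho}{\pi}\cdot
\frac{a^{\alpha\hat\rho}\,b^{\alpha\rho}}
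{(y+a)^{\alpha\hat\rho}(y-b)^{\alpha\rho}\,y}.
\]
By the compensation formula, as $y\to\infty$ this density is asymptotic to
$\E T$ times the L\'evy density
$\kappa\Gamma(1+\alpha)\pi^{-1}\sin(\pi\alpha\rho)y^{-1-\alpha}$. Its first
moment is a beta integral. These two facts give
\begin{equation}
\E T=\frac{a^{\alpha\hat\rho}b^{\alpha\rho}}{\kappa\Gamma(1+\alpha)},\qquad
\E Z_T^+=\frac{\alpha H}2\,
\frac{a^{\alpha\hat\rho}b^{\alpha\rho}}{L^{\alpha-1}}.
\label{eq:exit}
\end{equation}

If $Z$ has no positive jumps, which includes $\alpha=2$, then $\alpha\rho=1$
and $Z_T=b$ on an upward exit. The scale function is
$x^{\alpha-1}/(\kappa\Gamma(\alpha))$. The two-sided exit formulas
\cite[Ch.~8]{Kyprianou} give $\Pr(Z_T\ge b)=(a/L)^{\alpha-1}$ and
$\E T=a^{\alpha-1}b/(\kappa\Gamma(1+\alpha))$. So the beta law and
\eqref{eq:exit} hold again. The case of no negative jumps follows by symmetry.

Take $a/L=x_*$ and $L^\alpha=\kappa\Gamma(1+\alpha)/p_*$. By Wald's identity
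$\E Z_T=0$, so $g=2\E Z_T^+=\alpha Hp_*L$. This is \eqref{eq:g}.
\end{IEEEproof}

\begin{thm}
\label{thm:stable}
Let $K=\infty$, and let the traffic be attracted to $Z$, as it is for the
renewal sources of Lemma~\ref{lem:attracted}. As $\delta\to0$,
\begin{equation}
d(\delta)\sim\frac{(\alpha-1)p_*}{\Lambda}
\left(\frac{\kappa\,\Gamma(1+\alpha)H^\alpha}{\Lambda\delta}\right)^{1/(\alpha-1)}.
\label{eq:stable}
\end{equation}
\end{thm}
\begin{IEEEproof}
The main step is to prove that $\Lambda\gamma(c)\sim gc^{1/\alpha}$ as
$c\to\infty$. With $T$ from Lemma~\ref{lem:exit}, define
\[
h(x)=\E\int_0^T|x+Z_r|\,dr,\qquad\varphi(x)=\E|x+Z_T|.
\]
Both functions are convex and $1$-Lipschitz. The slope of $h$ is $1$ on
$[a,\infty)$ and $-1$ on $(-\infty,-b]$. The two exits are equally likely, so
$\varphi=g$ on $[-b,a]$. By convexity, $\varphi\ge g$ everywhere.

Fix $s>0$. Split $\E\int_0^{T+s}|x+Z_r|\,dr$ once at $T$ and once at $s$. The
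Markov property and the independence of increments give
\[
\E h(x+Z_s)-h(x)=\int_0^s\E\big[\varphi(x+Z_r)-|x+Z_r|\big]dr.
\]
The right side is within $2s\E|Z_s|$ of $s(\varphi(x)-|x|)$.

Let $U$ be as in Lemma~\ref{lem:stack}, and put $n=c^{1/\alpha}$. Observe the
system at the times $T_k=T_0+ksc$, where $T_0\in[0,sc)$. Put
\[
x_k=\frac{(R-U)(T_k)}n,\qquad\Delta_k=\frac{R(T_{k+1})-R(T_k)}n.
\]
Since $x_k$ is $\cG_{T_k}$-measurable, stationarity and
Definition~\ref{def:attracted} give
\begin{equation}
\big|\E[h(x_k+\Delta_k)-h(x_k)]-s\E[\varphi(x_k)-|x_k|]\big|\le s\mu,
\label{eq:step}
\end{equation}
where $\mu=2\E|Z_s|+s^{1/\alpha-1}W(sc)$. Note that $\mu\to0$ if we let
$c\to\infty$ and then $s\to0$.

For the lower bound, take any schedule with $D<\infty$. Let $U$ be its signed
count of uncoded packets, so that $|R-U|\le Q$. Since $h$ is $1$-Lipschitz,
\[
h(x_{k+1})\ge h(x_k+\Delta_k)-\frac{M(T_{k+1})-M(T_k)}n.
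\]
Combine this with \eqref{eq:step} and $\varphi\ge g$, and sum over $k<J$. As
$h\ge0$, we get
\[
s\sum_{k<J}\E|x_k|+\frac{\E M(T_J)}n\ge Js(g-\mu)-\E h(x_J)-\E h(x_0).
\]
The last two terms are $o(J)$ by \eqref{eq:small}. Average over $T_0$, divide
by $Js$, and let $J\to\infty$. This gives $\Lambda(D+cu)\ge n(g-\mu)$. By
Theorem~\ref{thm:exact}, $\liminf_{c\to\infty}\Lambda\gamma(c)/n\ge g$.

For the upper bound, take $T_0=0$. Change $U$ only at the times $T_k$, by the
least amount that brings $R-U$ into $[-\lceil bn\rceil,\lceil an\rceil]$. Then
$\varphi(x_k)\le g+1/n$. The slopes of $h$ outside $[-b,a]$ give
\[
h(x_{k+1})=h(x_k+\Delta_k)-\frac{|U(T_{k+1})-U(T_k)|}n.
\]
Summing \eqref{eq:step} now yields
\begin{multline*}
\sum_{k<J}\E\Big[s|x_k|+\frac{|U(T_{k+1})-U(T_k)|}n\Big]\\
\le Js\Big(g+\frac1n+\mu\Big)+h(0).
\end{multline*}
On $[T_k,T_{k+1})$ we have
$\E|R-U|\le n\E|x_k|+\sup_{r\le sc}\E|R(r)|$. By
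Definition~\ref{def:attracted}, this supremum is at most
$n(\E|Z_s|+o(1))$ as $c\to\infty$. Apply \eqref{eq:lower} to the stack
schedule of Lemma~\ref{lem:stack}, and let $J\to\infty$. We obtain
\[
\Lambda\gamma(c)/n\le g+\mu+\E|Z_s|+o(1).
\]
Letting $c\to\infty$ and then $s\to0$ proves that
$\Lambda\gamma(c)\sim gc^{1/\alpha}$.

Since $c\delta_{\min}\le\gamma(c)$, it follows that $\delta_{\min}=0$. For
every $\varepsilon>0$ there is a constant $C$ such that
$|\Lambda\gamma(c)-gc^{1/\alpha}|\le\varepsilon c^{1/\alpha}+C$ for all
$c\ge0$. Hence \eqref{eq:exact} gives
\begin{align*}
\Lambda d(\delta)&\sim\sup_{c\ge0}\big[gc^{1/\alpha}-c\Lambda\delta\big]\\
&=(\alpha-1)\Big(\frac{(g/\alpha)^\alpha}{\Lambda\delta}\Big)^{1/(\alpha-1)}.
\end{align*}
Substituting \eqref{eq:g} completes the proof.
\end{IEEEproof}

For $\alpha=2$ we have $p_*=\frac14$ and $H=1$. So the leading term of
\eqref{eq:third} holds for independent renewal sources of equal rate as soon
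as $0<v_A+v_B<\infty$ and $K=\infty$.

\section{Numerical Results}
\label{sec:numerical}

Table~\ref{tab:examples} evaluates Theorems~\ref{thm:third}
and~\ref{thm:stable} for independent renewal sources of equal rate. The
entries come from the formulas, not from simulation. The uniform gaps lie in
$[0,2/\lambda]$. The Pareto gaps satisfy $\Pr(\lambda\tau>x)=(3x)^{-3/2}$ for
$x\ge\frac13$.

\begin{table}[tb]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccc}
\hline
Gaps of A & Gaps of B & $\Lambda d(\delta)$ as $\delta\to0$\\
\hline\hline
exponential & exponential & $1/(4\delta)+o(1)$\\
constant & exponential & $1/(8\delta)+o(1)$\\
uniform & uniform & $1/(12\delta)+o(1)$\\
gamma, shape $1/4$ & gamma, shape $1/4$ & $1/\delta+o(1)$\\
Pareto & exponential & $(\pi^2/108+o(1))\,\delta^{-2}$\\
Pareto & Pareto & $(0.283\ldots+o(1))\,\delta^{-2}$\\
\hline
\end{tabular}
\caption{Least delay at normalized energy $1+\delta$, with $K=\infty$}
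\label{tab:examples}
\end{table}

Three points stand out.
\begin{enumerate}
\item The first row agrees with \eqref{eq:poisson}, whose $m$th term divided
by $1/\Lambda$ equals $1/(4\delta)-\delta(m-1/(2\delta))^2$.
\item The Poisson curve is neither a lower nor an upper bound for renewal
sources. Uniform gaps need a third of its delay, while gamma gaps of shape
$1/4$ need four times as much.
\item One heavy-tailed source is enough to change the exponent. In the fifth
row $x_*=\frac14$, so the schedule in the proof of Theorem~\ref{thm:stable}
gives the Poisson source three times the threshold of the Pareto source.
\end{enumerate}

\section{Conclusions}

We characterized the loss-free delay-energy trade-off of a two-way relay, over
all causal schedules, by a stopping recursion that holds for stationary
traffic without simultaneous arrivals. For regular traffic and a large enough
buffer, we found the least delay near the minimum energy up to a vanishing
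additive error, and showed that threshold schedules achieve it. For traffic
attracted to a stable process and an unlimited buffer, we found the exponent
and the constant. These two evaluations concern sources of equal rate and the
limit $\delta\to0$. Elsewhere, apart from Corollary~\ref{cor:nbue}, the curve
is given by the recursion and not in closed form. We have not treated packet
loss, nor shown that the third moment in Theorem~\ref{thm:third} is necessary.

\end{document}
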